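# Nearly Tight Query Bounds for Nearest Neighbor Policy Search in Markov Decision Processes with Few States and Ordered Actions

Claude

*Autonomous unpublished manuscript*

This paper asks how much of a large action space must be examined to find a policy that nearest neighbor search cannot improve. We consider discounted Markov decision processes (MDPs) with $d$ states and actions $1,\dots,N$. A query reveals the cost and transition probabilities of one state-action pair. With one state, $O(\log N)$ queries suffice. For every fixed $d\ge2$, every discount factor, and every fixed search radius of at least two, we show that any randomized algorithm needs $\Omega(N^{1-1/d})$ expected queries in the worst case to find an exactly locally optimal policy. A combination of random sub-MDPs and bisection attains this bound up to a factor $O(\log N)$. Deterministic algorithms need at least $N-2$ queries even with two states. The hard instances for randomized algorithms have only one local optimum and, for a rational discount factor, use numbers of $O(N^{1/d}\log N)$ bits.

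Keywords: Markov decision process (MDP), evolutionary random policy search (ERPS), local search, query complexity, lower bounds.

## 1 Introduction

In many control problems, such as choosing the service rate of a queue, the states are few but the actions are too numerous to enumerate. Hu et al. (2005) designed Evolutionary Random Policy Search (ERPS) for this setting. ERPS maintains an elite policy and improves it through small sub-MDPs, whose actions are drawn either from the whole action space or from the nearest neighbors of the elite actions. The cost of an iteration is insensitive to the size of the action space. Hu et al. prove convergence with probability one, and point out that their theorem says nothing about the rate.

Without further assumptions, finding an optimal policy requires examining a constant fraction of the actions, because a single good action can be hidden anywhere. That argument does not apply to the more modest goal of the nearest neighbor step, which is a policy that no nearby action improves. Suppose that the actions are $1,\dots,N$ in their natural order, the case Hu et al. identify as the easiest for implementing this step. With one state, bisection finds such a policy after $O(\log N)$ queries. One might therefore hope that a well-chosen adaptive search range achieves a polylogarithmic bound for every fixed number $d$ of states.

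We show that it cannot, and we determine the correct exponent. The following results concern exact local optimality, with a fixed search radius of at least two and any discount factor.

- For fixed $d\ge2$, the randomized query complexity is $\Omega(N^{1-1/d})$ and $O(N^{1-1/d}\log N)$ (Theorems 1 and 2).
- When $N=2^{d+2}$, so that the number of states is logarithmic in $N$, the lower bound is $\Omega(N)$ (Theorem 2).
- Deterministic algorithms need at least $N-2$ queries already for $d=2$ (Theorem 3).

The randomized lower bound covers every choice of the ERPS parameters and every way of adapting them to the observed data. The upper bound shows that the two ingredients of ERPS, random sub-MDPs and neighborhood search, can be combined to reach the best possible exponent.

The closest earlier work concerns local minima of an arbitrary function on a graph. The method of Aldous (1983), which samples vertices and descends from the best one, uses $O(\sqrt n)$ queries on any bounded-degree graph with $n$ vertices. Llewellyn et al. (1989) study deterministic divide and conquer. Lower bounds are known for hypercubes and grids (Aaronson 2006, Zhang 2009), for expanders (Brânzei et al. 2023), and for algorithms with few rounds (Brânzei et al. 2026).

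A locally optimal policy is a local minimum on the grid $\{1,\dots,N\}^d$. The grid lower bounds do not transfer, however, because $dN$ queries determine the costs of all $N^d$ policies. Applied to the actions of a single state, that theory gives only a logarithmic bound. The lower bounds of Chow and Tsitsiklis (1989) and Chen and Wang (2017) for MDPs concern approximation of the global optimum. We know of no earlier superlogarithmic lower bound for the problem studied here.

Our proofs use several existing ideas. The algorithm combines Aldous's warm start with the analysis of violated constraints in Clarkson (1995) and Matoušek (1995). The lower bound uses a hidden chain with a single local optimum at its end, as in the local search literature above, and has the flavor of pointer chasing (Papadimitriou and Sipser 1984). The new elements are a way to nest such chains in an MDP at the price of one state per level, and a counting argument showing that bisection saves exactly one level.

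Section 2 defines the model, and Section 3 gives the algorithm. The randomized and deterministic lower bounds are proved in Sections 4 and 5. Section 6 draws the consequence for ERPS, and Section 7 lists open questions.

## 2 Problem Setting

An MDP $(X,A,P,R,\alpha)$ has states $X=\{0,\dots,d-1\}$, actions $A=\{1,\dots,N\}$ with $N\ge2$, nonnegative costs $R(x,a)$, transition probabilities $P_{x,y}(a)$, and a discount factor $\alpha\in(0,1)$. We identify a policy $\pi:X\to A$ with its $d$ pairs $(x,\pi(x))$. Its transition matrix is $P_\pi$ and its expected discounted cost is $J^\pi$. Define

$$D^\pi(x,a)=R(x,a)+\alpha\sum_yP_{x,y}(a)J^\pi(y)-J^\pi(x).$$

The pair $(x,a)$ is *improving* for $\pi$ if $D^\pi(x,a)<0$, and $V(\pi)$ denotes the set of improving pairs. The pairs of $\pi$ itself satisfy $D^\pi=0$. Subtracting the evaluation equations of two policies gives the standard identity

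$$J^{\pi'}-J^\pi=\sum_{t\ge0}(\alpha P_{\pi'})^t\,\big(D^\pi(x,\pi'(x))\big)_{x\in X}. \tag{1}$$

For an integer $\rho\ge1$, a policy $\pi$ is *$\rho$-locally optimal* if it has no improving pair $(x,a)$ with $|a-\pi(x)|\le\rho$. By (1), this means that $\pi$ is optimal among all policies that stay within $\rho$ of it at every state. Away from the ends of $A$, radius $\rho$ corresponds to the search range $r=2\rho$ of ERPS. The discrete experiments of Hu et al. use $r=10$.

An algorithm knows $d,N,\alpha$ and $\rho$. A *query* to $(x,a)$ returns $R(x,a)$ and all of $P_{x,\cdot}(a)$ exactly. Computation and memory are free. The *randomized query complexity* is the least worst-case expected number of queries among algorithms that, on every MDP, return a $\rho$-locally optimal policy with probability at least $2/3$.

A set $S$ of pairs that meets every state defines a *sub-MDP*. By (1), a policy $\pi\subseteq S$ is optimal for this sub-MDP if and only if $V(\pi)\cap S=\emptyset$. Throughout, $\|\cdot\|$ is the maximum norm.

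## 3 Random Sub-MDPs with Bisection

At each state, divide the actions into consecutive *cells* of $\rho$ actions, the last possibly shorter. The algorithm always queries whole cells. Let $S$ be the set of pairs queried so far. A pair in $S$ is *closed* if the cells adjacent to its own have also been queried.

The *elite policy* $\pi$ is optimal for the sub-MDP on $S$. After each batch of queries we *update* it: if $V(\pi)\cap S\neq\emptyset$ we replace it by an optimal policy of the enlarged sub-MDP, and otherwise we keep it. An elite policy whose pairs are all closed is $\rho$-locally optimal.

> **Initialization:** Query the first cell of each state. Query every other cell independently with probability $p=\min\{1,N^{-1/d}\ln N\}$. Compute an elite policy $\pi$.
>
> **Repeat the following round:**
>
> 1. Call Bisect$(x)$ for $x=0,\dots,d-1$, stopping after the first call during which $\pi$ changes.
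> 2. If every pair of $\pi$ is closed, return $\pi$.
> 3. *Record* $\pi$, query all cells adjacent to its cells, and update $\pi$.
>
> **Bisect$(x)$:** While $(x,\pi(x))$ is not closed, take the maximal run of unqueried cells on each side of its cell, query a middle cell of each nonempty run, and update $\pi$.

Figure 1: Random sub-MDPs with bisection

### 3.1 Bisection

Each replacement of the elite policy lowers its cost at some state and raises it at none. By (1), this has the following consequence.

> $(\ast)$ If $\pi'$ is an elite policy later than $\pi$ and different from it, then $\pi'$ contains a pair of $V(\pi)$.

In particular, a replacement always contains a pair from the batch just queried.

**Lemma 1** *Bisect$(x)$ makes at most $2\rho(\log_2N+1)$ queries. If the elite policy changes during the call, then its final pair at $x$ was first queried during the call.*

**Proof:** Every batch lies at state $x$. After an update, either the elite policy is unchanged or its action at $x$ lies in a cell just queried. In both cases, the length of the longer unqueried run adjoining its cell is at most half of what it was. Both claims follow. ∎

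### 3.2 The Number of Rounds

**Lemma 2** *Any two recorded policies differ in at least two states. If every recorded policy has at most $K$ improving pairs, then at most $1+K+\dots+K^{d-1}$ policies are recorded.*

**Proof:** If the elite policy does not change in step 1, all its pairs become closed and the algorithm returns. So by Lemma 1, a recorded policy has a closed pair that was first queried in the current round. It also has a pair that is not closed. Neither pair belongs to an earlier recorded policy, whose pairs were all queried and closed before this round. This proves the first claim.

We show by downward induction on $s$ that at most $1+K+\dots+K^{d-1-s}$ recorded policies contain any given $s$ pairs. For $s=d-1$ this follows from the first claim. For smaller $s$, let $\pi$ be the first recorded policy containing the given pairs. By $(\ast)$, each later one also contains a pair of $V(\pi)$. There are at most $K$ such pairs, and none is among the given ones. The bound for $s+1$ therefore gives the bound for $s$. Finally, take $s=0$. ∎

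**Theorem 1** *Fix $d\ge1$ and $\rho\ge1$. On every MDP, the algorithm in Figure 1 returns a $\rho$-locally optimal policy and makes $O(N^{1-1/d}\log N)$ queries in expectation. The implied constant depends only on $d$ and $\rho$.*

**Proof:** Every round except the last queries a new cell, so the algorithm terminates. If $p=1$, it makes $dN\le dN^{1-1/d}\ln N$ queries.

Otherwise, put $K=\rho(d+1)N^{1/d}$. If $|V(\pi)|>K$, then $V(\pi)$ meets more than $K/\rho$ cells. The initial sample misses all of them with probability at most $e^{-pK/\rho}=N^{-d-1}$. There are $N^d$ policies, and no elite policy has an improving pair in the initial sample. Hence, with probability at least $1-1/N$, every elite policy has at most $K$ improving pairs.

In that event Lemma 2 allows at most $2K^{d-1}+1$ rounds, each with at most $2\rho d(\log_2N+2)$ queries. In the remaining event there are at most $dN$ queries. Initialization makes at most $d\rho+dpN$ queries in expectation. Adding these contributions proves the bound. ∎

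**Remark 1:** Suppose instead that each action has a bounded number of neighbors in an arbitrary metric. Use single actions as cells, take adjacency to mean the neighbor relation, and omit step 1. Recorded policies are still distinct, so the induction in Lemma 2 gives $1+K+\dots+K^d$. With $p=\min\{1,N^{-1/(d+1)}\ln N\}$, the same proof gives $O(N^{1-1/(d+1)}\log N)$ queries. For $d=1$ this is Aldous's method.

## 4 A Lower Bound for Randomized Search

**Theorem 2** *Let $d\ge2$ and $k\ge2$ be integers, let $N\ge4k^d$, and let $\alpha\in(0,1)$. There is a finitely supported distribution on MDPs with $d$ states, $N$ actions, discount factor $\alpha$, and costs in $[0,1]$, with the following properties.*

1. *Each MDP has exactly one 2-locally optimal policy.*
2. *Any algorithm that returns this policy with probability $q$ makes at least $qk^{d-1}/4-1$ queries in expectation.*

For $\rho\ge2$, a $\rho$-locally optimal policy is 2-locally optimal. Taking $k=\lfloor(N/4)^{1/d}\rfloor$ and using Theorem 1, we obtain the exponent.

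**Corollary 1** *For fixed $d\ge2$ and $\rho\ge2$, and every $\alpha\in(0,1)$, the randomized query complexity is $\Omega(N^{1-1/d})$ and $O(N^{1-1/d}\log N)$.*

**Remark 2:** The constant $1/4$ does not depend on $d$. With $k=2$ and $N=2^{d+2}$, the lower bound is $qN/32-1$.

**Remark 3:** The unique locally optimal policy is necessarily the optimal policy. The difficulty therefore does not come from being trapped in poor local minima.

### 4.1 Affine Systems

It is convenient to maximize and to allow negative coefficients. A *system* assigns to each state $x$ an ordered list of affine functions $F(v)=b+\lambda\cdot v$, called actions, where $v$ has one coordinate for each state. We call $\|\lambda\|_1$ the *slope* of $F$ and $|b|+\|\lambda\|_1$ its *size*. All slopes will be at most $1/2$.

A policy $\pi$ selects one action $F_x$ from each list. Its value $v^\pi$ is the unique solution of $v_x=F_x(v)$ for all $x$. The *gain* of an action $F$ at state $x$ is $F(v^\pi)-v^\pi_x$. The policy is *stable* if no action within two places of a selected action has positive gain.

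**Lemma 3** *Consider a finite family of systems with $d$ states, lists of length $N$, and slopes at most $\alpha/(4d)$. Each can be converted into an MDP with $d$ states, discount factor $\alpha$, and costs in $[0,1]$, in which a pair is improving exactly when its gain is positive. The data of a pair depend only on its state and its affine function, by a rule common to the family.*

**Proof:** Put $\nu=\alpha/(2d)$ and make the invertible substitution $v_x=u_x-\nu\sum_yu_y$. For an action $F=b+\lambda\cdot v$ at $x$, write $\bar\lambda=\sum_y\lambda_y$. Then

$$F(v)-v_x=b+\xi\cdot u-u_x,\qquad \xi_y=\lambda_y+\nu(1-\bar\lambda).$$

Since $\|\lambda\|_1\le\nu/2\le1/2$, we have $\xi\ge0$. Also $\|\xi\|_1=\alpha/2+(1-\alpha/2)\bar\lambda\le\alpha$.

We now add self-loops, as in the data transformation of Schweitzer (1971). Let $\omega=(1-\alpha)/(1-\|\xi\|_1)\in(0,1]$, and define

$$\alpha P_{x,y}(a)=(1-\omega)\mathbf 1\{y=x\}+\omega\xi_y,\qquad R(x,a)=C-\omega b.$$

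Here $C$ is one constant that makes all costs in the family nonnegative. The probabilities sum to one. For $J_y=C/(1-\alpha)-u_y$, substitution gives

$$R(x,a)+\alpha\sum_yP_{x,y}(a)J_y-J_x=-\omega\,\big(F(v)-v_x\big).$$

When $v=v^\pi$, this vanishes on the pairs of $\pi$, so $J=J^\pi$. Thus $D^\pi(x,a)$ is $-\omega$ times the gain. Dividing all costs by a common constant puts them in $[0,1]$. ∎

Fix $d$ and $k$, and put $M=4k^d$. A query to a system reveals the affine function at a specified position of a list.

**Proposition 1** *For $0\le\ell\le d-1$ and $0<\beta\le1/2$, there is a random system on the states $0,\dots,\ell$, said to have order $\ell$. It is determined by finitely many independent keys, each uniform on a finite set. One of these, the output key $\kappa$, is uniform on $\{0,\dots,k^\ell-1\}$. One action at state $\ell$ is called the target. The following hold.*

*(a) All slopes are at most $\beta$. The list lengths are nonrandom and at most $4k^{\ell+1}$. The last action of state $0$ is nonrandom.*

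*(b) The output key affects neither the position of the target nor any other action. There is a nonrandom affine function $\Phi$ such that $\Phi(v^\pi)=\kappa$ if $\pi$ uses the target, and $\Phi(v^\pi)\le-M$ otherwise.*

*(c) Every stable policy uses the target at state $\ell$ and the last action at every other state.*

*(d) Conditionally on any value of $\kappa$, an algorithm making a random number $Q$ of queries has probability at most $4E[Q]/k^\ell$ of querying the target.*

We prove the proposition by induction in Sections 4.2–4.4. For $\ell=0$, take a single action $F=0$, which is the target, and take $\kappa=0$ and $\Phi=0$. All four claims are immediate. Note that at every order, including order zero, a stable policy uses the last action of state $0$.

### 4.2 Construction

Let $\ell\ge1$. The idea is that states $0$ and $\ell$ take turns holding a *marker*, which is an action of large constant value. While marker $t$ is held, the other states are driven into the $t$th block of their lists, where they face a system of order $\ell-1$. The position of marker $t+1$ is given by the output key of that system plus a key stored in the low-order digits of marker $t$. To reach the last marker, an algorithm must pass through $k$ smaller systems or guess one of $k^\ell$ positions.

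**Constants.** Set

$$\Delta=\frac{\beta}{100M^3},\qquad\Gamma=\frac{10}{\Delta},\qquad\gamma=\frac{\Delta^2}{200}.$$

Let $G_1,\dots,G_k$ be independent copies of the system of order $\ell-1$ with slope bound $\gamma/2$. Denote their output keys by $\kappa'_1,\dots,\kappa'_k$. They share a function $\Phi'$ from (b) and a last action $z$ at state $0$.

Choose $W\ge1$ to bound the size of $\Phi'$ and of every action in every realization of $G_1$. Choose $\mu\in(0,1]$ no larger than any positive gain, at any policy, in any realization. Put

$$\eta=\frac{\gamma\mu}{100M^2W^3},\qquad\delta=\frac\eta\Delta,\qquad Y_t=\frac{2W}{\gamma}\,\Gamma^t\quad(0\le t\le k+1).$$

These constants are nonrandom. They satisfy $\delta M\le1\le Y_0$ and $\Gamma\ge2000M^3$.

**Extended lists.** Let $m=k^\ell+k^{\ell-1}$. In each $G_t$, append after $z_0=z$ the actions

$$z_a=z+\eta\big(a(\Phi'+1)-a^2/2\big),\qquad a=1,\dots,m. \tag{2}$$

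Every action in the extended lists has slope at most $\gamma$ and constant term at most $2W$ in absolute value. Each extended list has length at most $4k^\ell+m\le5.5k^\ell<M$. Policies and stability of $G_t$ will always refer to the original lists.

**Blocks.** Let $h_0,\dots,h_{k+1}$ alternate between the states $0$ and $\ell$, with $h_{k+1}=\ell$. Let $f_t$ be the one of these two states that differs from $h_t$. Rename state $0$ of $G_t$ as $f_t$, so that the states of $G_t$ are exactly those other than $h_t$.

Put $c_t(v)=v_{h_t}-Y_t$. For $1\le t\le k$, $x\ne h_t$, and $0\le i<M$, define

$$B_{x,t,i}(v)=\Delta\Big(i\,c_t(v)+M\sum_{0\le s<t,\ h_s\ne x}c_s(v)\Big),\qquad w^t_x(v)=v_x-B_{x,t,0}(v). \tag{3}$$

Let $g_1,g_2,\dots$ be the extended list of $G_t$ at $x$. *Block $t$* of state $x$ consists of the actions

$$F_{x,t,i}(v)=B_{x,t,i}(v)+g_i(w^t(v)),\qquad i=1,2,\dots. \tag{4}$$

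We call these actions *regular*, and call $B_{x,t,i}$ the *base* of $F_{x,t,i}$. The list of $x$ is the concatenation of its blocks in increasing order of $t$.

**Markers.** Draw new independent keys $\kappa_1,\dots,\kappa_{k+1}$ uniformly from $\{0,\dots,k^\ell-1\}$. *Marker $t$* is the constant function $Y_t+\delta\kappa_t$, whose value lies in $[Y_t,2Y_t]$. Insert marker 1 at the front of the list of $h_1$. For $1\le t\le k$, put

$$a_t=\kappa_t+\kappa'_t+1\in\{1,\dots,m-1\}. \tag{5}$$

In block $t$ of the state $f_t=h_{t+1}$, replace the action built from $z_{a_t}$ by marker $t+1$. The target is marker $k+1$, and the output key is $\kappa_{k+1}$.

Every block begins and ends with a regular action, and every marker is followed by a regular action.

**Proof of (a):** A state other than $0$ and $\ell$ has at most $k\cdot4k^\ell$ actions. Each of $0$ and $\ell$ has at most $\lceil k/2\rceil\le2k/3$ blocks, and hence at most $\frac{11}3k^{\ell+1}+1\le4k^{\ell+1}$ actions. The last action of state $0$ is built from $z_m$ in block $k-1$, so it is nonrandom.

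The coefficients of the functions $c_s$ in a base sum to at most $\Delta M(k+1)\le\Delta M^2$. Thus the slope of (4) is at most $\Delta M^2+2\gamma\le\beta$. ∎

The same bound on the coefficients gives $|B_{x,t,i}(v)|\le\Delta M^2(\|v\|+Y_t)$ and $\|w^t(v)\|\le2(\|v\|+Y_t)$. Since $2W=\gamma Y_0$, it follows that

$$|F_{x,t,i}(v)-B_{x,t,i}(v)|\le3\gamma(\|v\|+Y_t),\qquad|F_{x,t,i}(v)|\le\frac{\|v\|+Y_t}{100M}. \tag{6}$$

Say that marker $t$ and the regular actions of block $t$ have *stage* $t$. Fix any policy, let $v$ be its value, and let $T$ be the largest stage it uses. A coordinate of largest absolute value either equals a marker value or obeys (6). In both cases $\|v\|\le2Y_T$. Therefore every regular action $F$ of stage at most $T$, whether used or not, and its base $B$ satisfy

$$|F(v)-B(v)|\le9\gamma Y_T,\qquad|F(v)|\le\frac{Y_T}{10M}. \tag{7}$$

Moreover, if $T\le k$, then marker $T+1$ has positive gain.

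**Proof of (b):** The key $\kappa_{k+1}$ enters only the value of marker $k+1$. Take $\Phi(v)=(v_\ell-Y_{k+1})/\delta$. This equals $\kappa_{k+1}$ when the target is used. Otherwise $T\le k$, so $v_\ell\le2Y_k\le Y_{k+1}-M$ and $\Phi(v)\le-M$. ∎

### 4.3 Stable Policies

**Proof of (c):** Let $\pi$ be stable, with value $v$ and largest stage $T$. Write $c_s$ for $c_s(v)$. By (7), if $\pi$ uses a regular action, then the gain of another regular action of stage at most $T$ in that list is within $18\gamma Y_T$ of the difference of their bases.

If $t<t'$ index consecutive blocks of a state $x$, then (3) gives

$$B_{x,t,i+1}-B_{x,t,i}=\Delta c_t,\qquad B_{x,t',1}-B_{x,t,i}=\Delta\big((M-i)c_t+c_{t'}\big). \tag{8}$$

*Step 1: $\pi$ uses marker $T$.* Suppose not. Then $T\ge2$, because marker 1 is the only action of stage 1 at $h_1$. Every marker in use has value at most $2Y_{T-1}$, so (7) gives $\|v\|\le Y_T/(10M)$. Consequently

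$$c_T+jc_s\le-0.8\,Y_T\qquad\text{for all }s\text{ and }0\le j\le M. \tag{9}$$

Some state $x$ uses a regular action of block $T$. There are three possibilities for the preceding action in its list.

- It is regular. By (8) and (9), its gain is at least $(0.8\Delta-18\gamma)Y_T>0$.
- It is marker $T+1$, which has positive gain.
- It is marker 1. Then $x=h_1$, $T=2$, and $x$ uses the first action of block 2. By (7) and (9), $v_x\le\Delta(c_2+Mc_0)+9\gamma Y_2<0$, so marker 1 has positive gain.

A preceding action does exist, since every state other than $h_1$ has a block 1. Each case contradicts stability.

*Step 2: if $T\le k$, every state $x\ne h_T$ uses a regular action of block $T$; if $T=k+1$, every such state uses its last action.* For $T=1$ there is no other possibility, so let $T\ge2$. By Step 1, $c_T\ge0$, and $c_s\ge Y_T/2$ whenever $s<T$ and $h_s=h_T$.

Consider a regular action of stage $t\le T$ at $f_T$. Its base involves only terms $c_s$ with $s\le T$ and $h_s=h_T$. At least one term has $s<T$ and coefficient at least $\Delta$, namely $c_t$ if $t<T$ and $c_{T-2}$ if $t=T$. The action therefore has value at least

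$$\Delta Y_T/2-9\gamma Y_T\ge\Delta Y_T/4=2.5\,Y_{T-1}. \tag{10}$$

If $f_T$ used a marker, that marker would have stage less than $T$ and value at most $2Y_{T-1}$. The next action is regular and has stage at most $T$, so by (10) it would have positive gain. Hence $f_T$ uses a regular action, and (10) bounds $v_{f_T}$ from below. It follows that $c_s\ge\Delta Y_T/8$ for every $s<T$.

Now suppose that a state $x\ne h_T$ uses a regular action of stage $t<T$, and that its list has a later regular action. The first such action is at most two places away and has stage at most $T$. By (8), its base is larger by at least $\Delta c_t$. Its gain is thus at least $(\Delta^2/8-18\gamma)Y_T>0$, a contradiction. When $T\le k$, a later regular action always exists in block $T$. This proves the step.

*Step 3: $T=k+1$.* Suppose that $T\le k$, and put $w=w^T(v)$. By Step 1, $\Delta c_T=\eta\kappa_T$. The gain of a regular action $F_{x,T,i}$ is therefore exactly

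$$g_i(w)+\eta i\kappa_T-w_x. \tag{11}$$

By Step 2, every state of $G_T$ uses such an action, and (11) vanishes for the actions in use. Hence $\|w\|\le2W+\gamma\|w\|+\eta M^2$, which gives $\|w\|\le3W$ and $|\Phi'(w)|\le3W^2$.

Let $\sigma$ be the policy of $G_T$ that selects the corresponding actions $g_i$, with any appended action $z_a$ replaced by $z$. By (2) and (11), $w$ satisfies each value equation of $\sigma$ with error at most

$$\eta\big(M^2+M(3W^2+1)+M^2/2\big)\le\zeta:=6\eta M^2W^2\le\frac{\mu}{10W}.$$

These equations are a contraction with factor at most $1/2$, so

$$\|w-v^\sigma\|\le2\zeta,\qquad|\Phi'(w)-\Phi'(v^\sigma)|\le1/5. \tag{12}$$

Put $\theta=\kappa_T+\Phi'(w)+1$. By (2) and (11), a regular action built from $z_a$, $0\le a\le m$, has gain

$$\text{constant}-\eta(a-\theta)^2/2, \tag{13}$$

where the constant does not depend on $a$. By (b) for $G_T$, together with (5) and (12), we have $|\theta-a_T|\le1/5$ if $\sigma$ uses the target of $G_T$, and $\theta<0$ otherwise.

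**Case 1.** State $f_T$ uses an action built from $z_a$ with $a\ge1$. Then $a\ne a_T$. Move one place toward $a_T$ if $\sigma$ uses the target, and move to $a-1$ otherwise. The new action is either marker $T+1$ or a regular action whose index is strictly closer to $\theta$. In both cases it has positive gain.

**Case 2.** No appended action is used, and $\sigma$ is stable. By (c) for $G_T$, $\sigma$ uses $z=z_0$ and the target, so $\theta\ge4/5$. The next action at $f_T$ is either marker $T+1$ or is built from $z_1$. In the latter case its gain is positive by (13).

**Case 3.** No appended action is used, and $\sigma$ is not stable. Some action of $G_T$ within two places of $\sigma$ has gain at least $\mu$ at $\sigma$. Its copy in block $T$ is regular and is within two places of $\pi$. By (11) and (12), that copy has gain at least $\mu-2\zeta(1+\gamma)>0$.

All three cases contradict stability. Thus $T=k+1$, and Steps 1 and 2 give (c). ∎

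### 4.4 Counting Queries

**Proof of (d):** Fix $\kappa_{k+1}$. For $1\le t\le k$, let $Q_t$ count the queries to the $m$ appended positions of block $t$. Let $Q'_t$ count the queries to the other positions of block $t$, over all states. Then $\sum_t(Q_t+Q'_t)\le Q$.

Let $H_t$ be the event that marker $t+1$ is queried. Let $U_t$ be the event that it is queried at a time when marker $t$ has not yet been queried. We claim that

$$\Pr(U_t)\le2E[Q_t]/k^\ell. \tag{14}$$

Condition on the algorithm's random choices and on all keys except $\kappa_t$. This key affects only the value of marker $t$ and the position of marker $t+1$. By (5), that position is uniform on $k^\ell$ candidates.

Consider an auxiliary run in which every candidate is answered with its regular action, and which halts when marker $t$ is queried. This run does not depend on $\kappa_t$. Suppose that it queries $j$ distinct candidates. The true run agrees with it until one of the two markers is queried. Hence $U_t$ has conditional probability $j/k^\ell$. The true run also reaches the $s$th of these candidates with probability at least $1-(s-1)/k^\ell$. Summing over $s\le j$ shows that $Q_t$ has conditional expectation at least $j/2$. Averaging proves (14).

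By (b) for $G_t$, the key $\kappa'_t$ affects only the position of marker $t+1$ and the function at the copy of the target of $G_t$. The same argument applies to it. So the probability of querying marker $t+1$ without having queried that copy is at most $2E[Q_t]/k^{\ell-1}$.

Next, condition on $\kappa'_t$ and on all keys outside $G_t$. A query counted by $Q'_t$ can be answered from one query to $G_t$, and the answers to all other queries are fixed. By (d) for $G_t$, the copy of its target is queried with probability at most $4E[Q'_t]/k^{\ell-1}$. Together these bounds give

$$\Pr(H_t)\le\frac{2E[Q_t]+4E[Q'_t]}{k^{\ell-1}}. \tag{15}$$

If marker $k+1$ is queried and no $U_t$ occurs, then all of $H_1,\dots,H_k$ occur. The probability of their intersection is at most the average of their probabilities. By (14) and (15),

$$\Pr(H_k)\le\sum_{t=1}^k\Pr(U_t)+\frac1k\sum_{t=1}^k\Pr(H_t)\le\frac4{k^\ell}\sum_{t=1}^kE[Q_t+Q'_t]\le\frac{4E[Q]}{k^\ell}.$$

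This proves (d) and completes the proof of Proposition 1. ∎

**Proof of Theorem 2:** Take the system of order $d-1$ with $\beta=\alpha/(4d)$. Pad each list to length $N$ by following its last action $F$ with $F-1,F-2,\dots$. If a policy uses a padding action, the preceding action has gain 1, so the policy is not stable. A query to the padding can be simulated by one query to the original system.

Apply Lemma 3. By (c), each resulting MDP has at most one 2-locally optimal policy. An optimal policy is 2-locally optimal, so there is exactly one, and it uses the target.

Given an algorithm with success probability $q$ that makes $Q$ queries, add a query to the action it outputs at state $d-1$. The target is then queried with probability at least $q$. By (d), $q\le4(E[Q]+1)/k^{d-1}$. ∎

**Remark 4:** For fixed $d$ and rational $\alpha$, the data can be rationals of $O(k\log k+\log N)$ bits. Indeed, $\Delta,\Gamma,\gamma$ have $O(\log k)$ bits at every order. If the actions of order $\ell-1$ have $O(k\log k)$ bits, then so do their gains, by Cramer's rule. We may then take $W$ and $1/\mu$ to be powers of two with $O(k\log k)$ bits. The numbers $Y_t$, their partial sums, and the actions of order $\ell$ inherit this bound. Padding adds $O(\log N)$ bits, and Lemma 3 uses a bounded number of arithmetic operations per entry.

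The improvements in these instances can be exponentially small in $k$. Theorem 2 therefore does not give a bound polynomial in $1/\varepsilon$ when improvements smaller than $\varepsilon$ may be ignored.

## 5 Deterministic Search

With two states, Theorem 1 uses $O(\sqrt N\log N)$ expected queries. Randomization is essential for any such saving.

**Theorem 3** *Let $N\ge3$ and $\alpha\in(0,1)$. A deterministic algorithm that finds a 2-locally optimal policy in every two-state MDP with $N$ actions and discount factor $\alpha$ makes at least $N-2$ queries on some such MDP.*

**Proof:** Put $\beta=\alpha/8$, $\Delta=\beta/N$, and $\Gamma=4/\Delta$. The regular actions at state $x\in\{0,1\}$ are now

$$F_{x,a}(v)=\Delta\sum_{i=1}^a(v_{1-x}-\Gamma^i),\qquad a=1,\dots,N.$$

Choose $1=a_1<\dots<a_m\le N$, and set $a_{m+1}=N+1$ and $x_j=j\bmod2$. Marker $j$ replaces action $a_j$ at state $x_j$ by the constant $2\Gamma^{a_{j+1}}$. Markers in the same list are never adjacent. Lemma 3 applies to this finite family. We claim that every stable policy uses marker $m$.

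**Case 1.** The policy uses no marker. Let $a\ge2$ be the largest action it uses, say at state $x$. Then $\|v\|\le\beta(\|v\|+\Gamma^a)$, so $\|v\|<\Gamma^a$. Action $a-1$ at $x$ is either regular, with gain $\Delta(\Gamma^a-v_{1-x})>0$, or a marker of value at least $2\Gamma^a$. The policy is not stable.

**Case 2.** The last marker it uses is $j<m$. Put $b=a_{j+1}$ and $x=x_{j+1}$, so that $v_{1-x}=2\Gamma^b$. The values $F_{x,a}(v)$ increase strictly up to $a=b$ and decrease strictly afterwards. They are all less than $2\Gamma^b$, and for $a\le b$ they are at least $\Delta\Gamma^b=4\Gamma^{b-1}$.

At state $x$, the markers later than $j$ have positions at least $b$ and values greater than $2\Gamma^b$. The earlier markers have positions at most $b-2$ and values at most $2\Gamma^{b-1}$. If $x$ uses an earlier marker, the next action has positive gain. If $x$ uses a regular action, move one place toward $b$, or two places if the first is an earlier marker. This also has positive gain, which proves the claim.

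An adversary now maintains an unqueried *pending* marker $(x_j,a_j)$, initially $(x_1,1)$. It answers every other new query with a regular action. When the pending marker is queried, it chooses $a_{j+1}$ to be the least $a>a_j$ for which $(x_{j+1},a)$ is unqueried, and makes that pair pending. If there is none, it sets $a_{j+1}=N+1$ and ends the sequence.

Every action index below the pending one has been queried at some state. So a pending marker remains as long as fewer than $N$ queries have been made. Declaring it to be the last marker gives an instance consistent with all answers.

Suppose that an algorithm stops after at most $N-3$ queries. Query the two pairs of its output as well. A pending marker still remains, and the output does not use it. On the corresponding instance, the output is not stable. ∎

## 6 Consequence for ERPS

**Corollary 2** *Let $d,k,N,\alpha$ be as in Theorem 2. Run ERPS with population size $n$. Its initial population and its other parameters may be chosen and adapted by any rule that uses only $d,N,\alpha$ and the data of pairs that have appeared in a population. On some MDP, the expected number of iterations until the elite policy is 2-locally optimal is at least*

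$$\frac{k^{d-1}-4}{4d(n+4)}.$$

**Proof:** Evaluating a population and computing its elite policy takes at most $dn$ queries. Another $4d$ queries decide whether that policy is 2-locally optimal. Stop as soon as it is. If this procedure fails to stop almost surely on an instance of Theorem 2, the expectation on that instance is infinite. Otherwise, apply Theorem 2 with $q=1$ and choose an instance on which the expectation is at least its average. ∎

For fixed $d$ the bound is $\Omega(N^{1-1/d}/n)$. In particular, it applies to discrete versions of the adaptive ERPS proposed by Hu et al.

## 7 Conclusions and Future Work

For a fixed number $d\ge2$ of states, $N$ ordered actions, and a fixed radius of at least two, finding an exactly locally optimal policy takes $N^{1-1/d}$ randomized queries, up to a logarithmic factor. Random sampling combined with neighborhood search thus gives a polynomial saving over enumeration. In the worst case that saving is at most of order $N^{1/d}$.

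Several questions remain open. We have not closed the logarithmic gap. Our lower bounds use radius two to step over markers that have become obsolete, so they do not cover radius one. They also use long numbers, and it would be useful to know the complexity when all data have $O(\log N)$ bits. Finally, for $d\ge2$ we do not know whether some metric on the actions forces the exponent $1-1/(d+1)$ of Remark 1.
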